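# Single-Exponential Algorithms for Bounded-Width Cutsets with Constant Slack in the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning on a set of variables allows the clique-tree algorithm to run within a given memory budget. Call a set of vertices an *$h$-cutset* if its removal leaves a graph that has a clique tree with at most $h$ vertices per clique. We show how to find, for any $h$, an $8h$-cutset that is no larger than a minimum $h$-cutset. The algorithm is deterministic and uses $2^{O(k+h)}n\log n$ steps and $2^{O(h)}n^{O(1)}$ space, where $k$ is the minimum size, $n$ is the number of vertices, and the hidden constants are absolute. When cutsets and cliques are measured by positive integer weights, the same holds with $33h$ in place of $8h$ and with $k$ the minimum weight. For real weights of at least 1, we lose a further factor $1+\epsilon$ in weight and width, and a factor $1/\epsilon$ in the exponents.

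## 1. Introduction

The method of conditioning (Pearl, 1988) and the clique-tree algorithm (Lauritzen & Spiegelhalter, 1988) are the two classical approaches to exact inference in Bayesian networks. The first needs little memory and the second is faster. When the clique tree does not fit in memory, the two are combined (Dechter, 1999): one selects a cutset whose removal leaves small cliques, and runs the clique-tree algorithm once for each instance of the cutset. The same device is known as slicing in the contraction of tensor networks. The cutset is usually chosen by a greedy heuristic (Bidyuk & Dechter, 2004; Dudek & Vardi, 2020).

The size of the cutset appears in the exponent of the inference time, so even an approximation within a factor of two may square the number of runs. Becker, Bar-Yehuda, and Geiger (2000) argued that one should therefore look for a minimum cutset, and that the search may take time exponential in its size, since every later query does. They gave a randomized algorithm that finds a minimum weight loop cutset with $k$ vertices in $O(6^k kn)$ steps. For unweighted feedback vertex sets their base is 4, which has since been lowered (e.g., Li & Nederlof, 2020). They also noted that pure conditioning was infeasible on the four real networks in their experiments, and pointed to the combined method.

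Carrying their argument over to the combined method requires an algorithm for $h$-cutsets, where $h$ is the logarithm of the permitted table size and cannot be treated as a constant. For each fixed $h$, a minimum $h$-cutset can be found in $c_h^k n^{O(1)}$ steps (Fomin, Lokshtanov, Misra, & Saurabh, 2012; Kim et al., 2016), and with weights in $c_h^k n^{O(h)}$ steps (Włodarczyk, 2025). However, the base $c_h$ grows with $h$, so these bounds are not polynomial in the cost $2^{k+h}n^{O(1)}$ of inference. Gupta, Lee, Li, Manurangsi, and Włodarczyk (2019) avoid the exponential dependence on $k$, but their cutset has size $O(k\log h)$. For $k=0$, a clique tree of width $O(h)$ can be found in time exponential in $h$ (Robertson & Seymour, 1995; Becker & Geiger, 2001; Korhonen, 2021).

In this paper we show that the constant factor in the width, which is customary for $k=0$, is the only concession needed for general $k$. Our algorithm outputs an $8h$-cutset with at most $k$ vertices after $2^{O(k+h)}n\log n$ steps, where $k$ is the size of a minimum $h$-cutset. We know of no earlier algorithm that guarantees size $k$ and width $O(h)$ in $2^{O(k+h)}n^{O(1)}$ steps.

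In terms of inference, suppose that some cutset with $N$ instances leaves a clique tree whose tables have at most $M$ entries. Given $M$, our algorithms find a cutset and a clique tree with the following guarantees. In each case the exponential part of the space used by the search depends on $M$ alone.

| Domain sizes | Instances | Table size | Steps of the search |
|---|---|---|---|
| all equal | $N$ | $M^{8}$ | $(NM)^{O(1)}n\log n$ |
| powers of two | $N$ | $M^{33}$ | $(NM)^{O(1)}n\log n$ |
| arbitrary | $N^{1+\epsilon}$ | $M^{33(1+\epsilon)}$ | $(NM)^{O(1/\epsilon)}n\log n$ |

As in the work of Becker et al. (2000), the core is a fast random guess that succeeds with probability $c^{-k}$. Several of its ingredients are known. Our procedure GROW is a form of the branching on important separators of Marx (2006) and Chen, Liu, and Lu (2009). Closely related enumerations are given by Jansen, de Kroon, and Włodarczyk (2023) and by Anand, Kipouridis, and Węgrzycki (2026). Our initial cutset follows the scheme of Gupta et al. (2019), combined with iterative compression (Reed, Smith, & Vetta, 2004). The idea of pushing a leaf of an unknown clique tree along disjoint paths is used by Korhonen and Lokshtanov (2023), whose bounds are not single-exponential. The new part is a way of removing all the leaves, one after another, with $O(k)$ coin tosses in total and without enlarging the cutset.

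Section 2 defines the problem and outlines the algorithm. Section 3 presents its components, their analysis, and the extension to weights. Section 4 discusses what remains open.

## 2. Background: The $h$-Cutset Problem

Graphs are simple and undirected. For a set $A$ of vertices of a graph $H$, we write $H[A]$ for the induced subgraph and $N_H(A)$, or $N(A)$, for the set of vertices outside $A$ that have a neighbor in $A$.

A *clique tree* (tree decomposition) of a graph is a tree whose nodes carry sets of vertices, called *bags*. The ends of every edge lie in a common bag, and the bags containing any given vertex form a nonempty subtree. Every clique of the graph then lies in some bag. Given vertex weights $w$, the *width* of a clique tree is the largest total weight of a bag, and the width of a graph is the least width of its clique trees. Until Section 3.4 all weights are 1 and $h$ is a positive integer, so the width of a graph is its treewidth plus one. A set $F$ is an *$h$-cutset* of $G$ if $G-F$ has width at most $h$.

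For a Bayesian network, $G$ is the moral graph, in which each variable forms a clique with its parents, and $w(v)$ is the base 2 logarithm of the domain size of $v$. Conditioning on an $h$-cutset $F$ takes $2^{w(F)}$ runs of the clique-tree algorithm, on tables of at most $2^h$ entries. If all domains have the same size, we use that size as the base and obtain unit weights.

Our analysis uses elimination orders. An *$h$-order* of a graph $J$ is a linear order of its vertices, together with a supergraph $J^+$ on the same vertices in which each vertex and its later neighbors form a clique of size at most $h$. It is well known that $J$ has width at most $h$ if and only if it has an $h$-order. Let $C_v$ be the component containing $v$ in the subgraph of $J$ induced by $v$ and all earlier vertices. The following facts are standard (cf. Rose, Tarjan, & Lueker, 1976).

**Lemma 1** *Fix an $h$-order of $J$.*

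*a) The set $N_J(C_v)\cup\{v\}$ is a clique of $J^+$ of size at most $h$.*

*b) Every component of $J$ has the form $C_u$. Every component of $J[C_v]-v$ has the form $C_u$ with $u$ earlier than $v$.*

*c) The order remains an $h$-order if a vertex is deleted, or if an edge of $J^+$ is contracted and the new vertex takes the position of the later end.*

**Proof.** (a) Each $z\in N_J(C_v)$ is later than $v$. Take a shortest path from $v$ to $z$ in $J^+$ whose inner vertices are earlier than $v$. If it had inner vertices, the earliest could be bypassed. Hence $z$ is a later neighbor of $v$.

(b) Take $u$ to be the last vertex of the component.

(c) Deletion is immediate. Let $xy$ be contracted, with $x$ earlier than $y$. For a vertex earlier than $x$, the clique of later neighbors is replaced by its image, which is a clique of no greater size. No edge is added among the vertices later than $x$, because the later neighbors of $x$ already form a clique containing $y$. □

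We use two published algorithms, restated in our notion of width. Each receives a graph with $n$ vertices and a positive integer $t$, and either reports correctly that the width exceeds $t$ or returns a clique tree.

- The algorithm of Korhonen (2021) takes $2^{O(t)}n$ steps, and its tree has width at most $2t$.
- The algorithm of Fomin, Lokshtanov, Saurabh, Pilipczuk, and Wrochna (2018) takes $O(t^7n\log n)$ steps, and its tree has width $O(t^2)$.

Our algorithm first finds a rough cutset and then uses it to guide the guesses.

**ALGORITHM Cutset$(G,h)$**

**Input:** *A graph $G$ and an integer $h\ge1$.*
**Output:** *An $8h$-cutset $X$ and a clique tree of $G-X$ of width at most $8h$.*

**For** $j=0,1,2,\ldots$

1. Look for a $4h$-cutset $T$ with $|T|\le 6j$ (Section 3.2). If none is found, go to the next $j$.
2. Run GUESSCUTSET$(G,T,T)$ (Section 3.3) on every sequence of $246j$ coin tosses, abandoning any run that asks for more.
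3. **If** some run returns a set $X$ with $|X|\le j$, **Return** $X$ and its clique tree.

## 3. Algorithms for the $h$-Cutset Problem

Throughout this section, $H$ is a graph and $T$ is a set of its vertices, called *terminals*. The terminals of a subgraph are the vertices of $T$ that it contains. All coins are fair, and any choice not made by a coin follows a fixed rule.

### 3.1 The Basic Algorithms

An *extension* of a set $C\subseteq V(H)$ is a superset of $C$ that contains no additional terminals. Extensions are closed under union and intersection, and neighborhood sizes are submodular:
$$|N(A\cap B)|+|N(A\cup B)|\le |N(A)|+|N(B)|. \tag{1}$$
Hence, among the extensions of $C$ with the fewest neighbors, there is one that contains all the others. We call it the *closure* of $C$ and denote it by $\bar C$.

The set $N(\bar C)$ is the minimum vertex cut farthest from $C$ between $C$ and a new sink adjacent to $T\setminus C$. It has at most $|T|$ vertices. The closure can therefore be computed by $O(|T|+1)$ searches for augmenting paths.

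**Lemma 2** *There are vertex-disjoint paths $P_s$, one for each $s\in N(\bar C)$, such that $P_s$ starts in $N(C)$, ends at $s$, and has all its other vertices in $\bar C\setminus C$. A path may consist of $s$ alone.*

**Proof.** Let $B$ be the subgraph induced by $(\bar C\setminus C)\cup N(\bar C)$. It contains $N(C)$. Suppose a set $Q$ meets every path of $B$ from $N(C)$ to $N(\bar C)$. Add to $C$ all vertices reachable from $N(C)\setminus Q$ in $B-Q$. The resulting set lies in $\bar C$, so it is an extension of $C$, and all its neighbors are in $Q$. Thus $|Q|\ge|N(\bar C)|$. By Menger's theorem, $B$ has $|N(\bar C)|$ disjoint paths from $N(C)$ to $N(\bar C)$. Each contains exactly one vertex of $N(\bar C)$. □

The first algorithm guesses the closure of an unknown set from a known part of it.

**ALGORITHM Grow$(H,T,A)$**

**Input:** *A graph $H$, terminals $T$, and a set of vertices $A$.*
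**Output:** *A superset of $A$.*

Set $Q\leftarrow\emptyset$ and **Repeat**

1. Replace $A$ by its closure in $H-Q$.
2. **If** $A$ has no neighbor in $H-Q$, **Return** $A$.
3. Take a neighbor $v$ of $A$ in $H-Q$, and toss a coin to decide whether $v$ joins $A$ or $Q$.

**Lemma 3** *Suppose $A\subseteq C$ and $A$ meets every component of $H[C]$. Then some sequence of at most $2|C\cap T|+2|N(\bar C)|$ tosses makes* GROW$(H,T,A)$ *return $\bar C$.*

**Proof.** Let $v$ join $A$ exactly when $v\in\bar C$. We claim that $A\subseteq\bar C$ and $Q\subseteq N(\bar C)$ at all times. Step 3 clearly preserves this. For Step 1, write $N'$ for neighborhoods in $H-Q$, and let $R$ be the closure of $A$ in $H-Q$. The set $R\cap\bar C$ is an extension of $A$, so $|N'(R\cap\bar C)|\ge|N'(R)|$. By Eq. 1,
$$|N(R\cup\bar C)|\le|N'(R\cup\bar C)|+|Q|\le|N'(\bar C)|+|Q|=|N(\bar C)|.$$
Since $R\cup\bar C$ is an extension of $C$, it follows that $R\subseteq\bar C$.

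At termination $N(A)\subseteq Q$, and $Q$ avoids $C$. As $A$ meets every component of $H[C]$, it contains $C$. So $A$ is an extension of $C$ with $N(A)\subseteq Q\subseteq N(\bar C)$, which forces $Q=N(\bar C)$. Now $\bar C$ is an extension of $A$ with no neighbors in $H-Q$, and hence $A=\bar C$.

To count the tosses, let $\lambda=|N'(A)|$ after Step 1. If a nonterminal joins $A$, the next closure is a strictly larger extension of the current one, so $\lambda$ increases. After any other toss, the next closure with $v$ omitted is an extension of the current one. Its neighbors in the current graph are among $v$ and the neighbors counted by the next value of $\lambda$. So $\lambda$ drops by at most one.

There are at most $|C\cap T|+|N(\bar C)|$ tosses of the second kind. Since $\lambda$ starts nonnegative and ends at zero, there are no more of the first kind than of the second. □

The second algorithm cuts off a given set of terminals in small groups.

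**ALGORITHM Split$(H,T,T_0)$**

**Input:** *A graph $H$, terminals $T$, and a set $T_0\subseteq T$.*
**Output:** *Disjoint sets $D,S$ with $N_H(D)\subseteq S$ and $T_0\subseteq D\cup S$.*

Set $D\leftarrow\emptyset$ and $S\leftarrow\emptyset$. **While** there is a terminal $x\in T_0\setminus(D\cup S)$, toss a coin:

1. On heads, add $x$ to $S$.
2. On tails, let $H_0=H-D-S$ and $R\leftarrow$ GROW$(H_0,T,\{x\})$. Add $R$ to $D$ and $N_{H_0}(R)$ to $S$.

**Return** $(D,S)$.

A pair $(D,S)$ of disjoint sets is *linked to* a set $Z$ if $N_H(D)\subseteq S$ and there are disjoint paths $P_s$, $s\in S$, such that $P_s$ starts in $Z$, ends at $s$, and has all its other vertices in $D$. In particular, $|S|\le|Z|$.

**Lemma 4** *Suppose every component of $H-Z$ that meets $T_0$ has at most $b$ terminals, all of them in $T_0$. Then some sequence of tosses makes* SPLIT$(H,T,T_0)$ *return a pair $(D,S)$ linked to $Z$ such that every component of $H[D]$ has at most $b$ terminals. The sequence has length at most $3|T_0|+2|S|$.*

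**Proof.** If $x\in Z$, choose heads and let $P_x$ consist of $x$. Otherwise choose tails, and let $C$ be the component of $x$ in $H_0-Z$. It has at most $b$ terminals, all in $T_0$, and $N_{H_0}(C)\subseteq Z$. By Lemma 3 we can make $R$ the closure of $C$ in $H_0$.

Lemma 2 supplies paths for the new vertices of $S$. They lie in $H_0$ and so avoid all earlier paths. The set $R$ has the same terminals as $C$ and is not adjacent to the earlier part of $D$, so the bound on components is preserved. The sets $C$ are disjoint, and so the calls to GROW use at most $2|T_0|+2|S|$ tosses in total. The loop itself uses at most $|T_0|$. □

### 3.2 The Initial Cutset

SPLIT already yields an approximation within constant factors.

**Lemma 5** *Given $G$, $h$ and $k$, one can either report correctly that $G$ has no $h$-cutset of size at most $k$, or find a set $T$ with $|T|\le6k$ and a clique tree of $G-T$ of width at most $4h$. This takes $2^{O(k+h)}n\log n$ steps and $2^{O(h)}n^{O(1)}$ space.*

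**Proof.** We assume that an $h$-cutset $F$ with $|F|\le k$ exists, and report the contrary if any step fails. Then $G$ has width at most $k+h$ and at most $(k+h)n$ edges.

First suppose we have a set $T$ with $|T|\le6k+1$ and a clique tree of $G-T$ of width at most $4h$. We show how to compress $T$ to size $6k$ in $2^{O(k+h)}n$ steps.

Fix an $h$-order of $G-F$. Take the earliest $v$ for which $C_v$ has more than $2h$ terminals. Put $v$ and the neighbors of $C_v$ into a set $Y$, delete $C_v$ and its neighbors, and repeat while possible. By Lemma 1, each round adds at most $h$ vertices to $Y$, so $|Y|\le\lfloor|T|/2\rfloor\le 3k$. Also, every component of $G-F-Y$ has at most $2h$ terminals.

Apply Lemma 4 with $Z=F\cup Y$ and $T_0=T$. By trying all sequences of $26k+3$ tosses, we find a set $S$ with $|S|\le4k$ such that every component of $G-S$ has at most $2h$ terminals. Run Korhonen's algorithm with $t=2h$ on each component. A rejected component has width greater than $2h$, and so contains more than $h$ vertices of $F$. Hence at most $k/h$ components are rejected, and together they hold at most $2k$ terminals.

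The new set consists of $S$ and these terminals, and has size at most $6k$. The accepted components have clique trees of width at most $4h$. So does what remains of each rejected component, since it is a subgraph of $G-T$.

To solve the problem from scratch, compute a clique tree of $G$ of width $O((k+h)^2)$ by the algorithm of Fomin et al. (2018). If $n\le 1$, return the empty set. Otherwise, some bag $B$ splits the other vertices into two nonadjacent parts of size at most $2n/3$. Solve both parts recursively, passing down the restricted clique trees, and let $T_1,T_2$ be the answers.

The graph $G-(T_1\cup T_2\cup B)$ has a known clique tree of width at most $4h$. Starting from this graph and $T=\emptyset$, put the missing vertices back one at a time, each time adding the vertex to $T$ and compressing. This is valid because every induced subgraph of $G$ has an $h$-cutset of size at most $k$. Each of the $O(\log n)$ levels of the recursion takes $2^{O(k+h)}n$ steps. Only Korhonen's algorithm uses more than polynomial space. □

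### 3.3 The Main Algorithm

We now remove the loss in size. Let $F$ be an unknown optimal cutset. Each round of the algorithm detaches a set $D$ that plays the role of a leaf in a clique tree of $H-F$. Part of the boundary of $D$ enters the output, and is paid for by vertices of $F$ that disappear in this round. The rest of the boundary has at most $h$ vertices and is recorded as a clique.

Guessing which terminal lies in the next leaf would cost about $\log k$ tosses per round, which is too many. The algorithm instead keeps a list $L$ of possible starting vertices and spends one toss on each entry.

**ALGORITHM GuessCutset$(H,T,L)$**

**Input:** *A graph $H$, a set $T$ with a clique tree of $H-T$ of width at most $4h$, and a list $L$ of vertices.*
**Output:** *An $8h$-cutset of $H$, or "Fail".*

1. Remove vertices from $L$ one at a time, tossing a coin for each, until some vertex $x$ gets heads. If none does, let $(D,S)\leftarrow$ SPLIT$(H,T,T)$ and stop: **Return** $S$ if every component of $H[D]$ has at most $3h$ terminals, and "Fail" otherwise.
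2. $T_0\leftarrow T\,\cap$ GROW$(H,T,\{x\})$.
3. $(D,S)\leftarrow$ SPLIT$(H,T,T_0)$.
4. Choose $A\subseteq S$ with one toss per vertex. Let $H_1=H-D-(S\setminus A)$ and $R\leftarrow$ GROW$(H_1,T,A)$. Add $R\setminus A$ to $D$ and $N_{H_1}(R)$ to $S$.
5. Partition $S$ into $S_1,S_2,S_3,S_4$ with two tosses per vertex. **Return** "Fail" if $|S_3\cup S_4|>h$ or some component of $H[D]$ has more than $3h$ terminals.
6. Form $H'$ from $H-D-S_1$ as follows. For $s\in S_3$ let $s^*=s$. For $s\in S_4$ add a new vertex $s^*$ adjacent to $s$. Make $K=\{s^*:s\in S_3\cup S_4\}$ a clique. Let $T'=(T\cup K)\cap V(H')$ and $L'=(L\cup S\cup K)\cap V(H')$.
7. $X'\leftarrow$ GUESSCUTSET$(H',T',L')$. If this call fails, **Return** "Fail". Otherwise **Return** $S_1\cup S_2\cup X'$, with each new vertex $s^*$ replaced by $s$.

Step 2 only identifies the terminals of the leaf, and Step 3 separates them into small groups. Step 4 consumes the rest of the leaf and its boundary, so that no vertex of $F$ is charged for Step 2 in two different rounds. The vertices of $S_2$ stay in the graph although they enter the output, and those of $S_4$ are joined to the clique only through new vertices. These two precautions ensure that every leaf created by the round contains a vertex of $S\cup K$, which is then on the list.

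The following theorem is our main result.

**Theorem 6** *Let $G$ be a graph with $n$ vertices, let $h\ge1$ be an integer, and let $k$ be the size of a minimum $h$-cutset of $G$.*

*a) If $T$ is a $4h$-cutset with $|T|\le6k$, then with probability at least $2^{-246k}$,* GUESSCUTSET$(G,T,T)$ *returns an $8h$-cutset of size at most $k$ within $246k$ tosses.*

*b)* CUTSET$(G,h)$ *returns a set $X$ with $|X|\le k$ and a clique tree of $G-X$ of width at most $8h$. It is deterministic and uses $2^{O(k+h)}n\log n$ steps and $2^{O(h)}n^{O(1)}$ space.*

The proof rests on two lemmas. The first holds for all outcomes of the tosses.

**Lemma 7** *If* GUESSCUTSET$(H,T,L)$ *returns a set $X$, then a clique tree of $H-X$ of width at most $8h$ can be built from the run.*

**Proof.** A subgraph of $H$ whose components each have at most $3h$ terminals has width at most $7h$. Indeed, for each component we restrict the clique tree of $H-T$ to it and add its terminals to every bag. This settles the case in which the algorithm stops in Step 1, where $T\subseteq D\cup S$ and $N_H(D)\subseteq S$.

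Otherwise, note that $N_H(D)\subseteq S$ still holds after Step 4. The graph $H'-T'$ is a subgraph of $H-T$, so the recursive call has a legal input. By induction, $H'-X'$ has a clique tree of width at most $8h$.

Let $Y=(S_3\cup S_4)\setminus X$. For $s\in Y$, neither $s$ nor $s^*$ is in $X'$. Contract the edges $ss^*$ for $s\in Y\cap S_4$, and delete the other new vertices and the vertices of $X$. These operations do not increase the width, and they turn $Y$ into a clique. We obtain a clique tree of $H-D-X$ in which some bag contains $Y$.

Take a clique tree of $H[D]$ of width at most $7h$, add $Y$ to all its bags, and attach it to that bag. Since $N_H(D)\setminus X\subseteq Y$ and $|Y|\le h$, the result is the required tree. □

For the second lemma, let $F\subseteq V(H)$ and fix an $h$-order of $J=H-F$. A set $C_v$ is *ripe* if it has more than $3h$ terminals while every component of $J[C_v]-v$ has at most $3h$. The ripe sets are the leaves that the algorithm looks for.

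**Lemma 8** *If $L$ meets every ripe set, then some sequence of at most $|L|+30(|T|+2|F|)$ tosses makes* GUESSCUTSET$(H,T,L)$ *return a set of size at most $|F|$.*

**Proof.** We use induction on $\Phi=|T|+2|F|$. In Step 1, give heads to the first vertex $x$ that lies in a ripe set.

Suppose there is no such vertex. Then no set is ripe. By Lemma 1(b), every component of $J$ has at most $3h$ terminals, since otherwise the earliest $v$ with $|C_v\cap T|>3h$ would give a ripe set. By Lemma 4 with $Z=F$, the algorithm can return a set of size at most $|F|$ after at most $3|T|+2|F|$ further tosses.

Now suppose $x$ lies in the ripe set $C=C_v$. Let
$$Z=N_H(C)\cup\{v\},\qquad t=|C\cap T|>3h.$$
By Lemma 1(a), $Z\setminus F$ is a clique of $J^+$ with at most $h$ vertices.

*Steps 2 and 3.* Since $C$ is connected, Lemma 3 lets Step 2 produce $T_0=C\cap T$. The components of $H-Z$ that meet $T_0$ are components of $J[C]-v$. By Lemma 4, Step 3 can produce a pair $(D_0,S_0)$ linked to $Z$, with $T_0\subseteq D_0\cup S_0$ and at most $3h$ terminals in each component of $H[D_0]$.

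*Step 4.* Choose $A=S_0\cap C$, and let $C_1=C\setminus D_0$. Then $A\subseteq C_1\subseteq V(H_1)$. We check that $A$ meets every component of $H[C_1]$. If $C$ meets $D_0$, then by the connectivity of $C$ each such component has a vertex adjacent to $D_0$, and that vertex is in $S_0$. If $C$ avoids $D_0$, the only component is $C$, which contains the nonempty set $T_0\subseteq S_0$. By Lemma 3 we can therefore make $R$ the closure of $C_1$ in $H_1$.

Let $(D,S)$ be the pair after this step. It has three properties.

- *Each component of $H[D]$ has at most $3h$ terminals.* The terminals of $R$ are those of $C_1$, and they lie in $A$. So $R\setminus A$ has no terminals, and it is not adjacent to $D_0$.
- *The pair is linked to $Z$.* We have $N_{H_1}(C_1)\subseteq N_H(C)\subseteq Z$, so Lemma 2 supplies paths for the new vertices of $S$. These paths lie in $H_1-C_1$, and hence avoid $D_0\cup S_0$, which contains the earlier paths.
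- *$C\cup Z\subseteq D\cup S$.* First, $C\subseteq D_0\cup R$. Second, a vertex of $N_H(C)$ outside $D_0\cup S_0$ has no neighbor in $D_0$. It is therefore a neighbor of $C_1$ in $H_1$, and lies in $R\cup N_{H_1}(R)$.

*Step 5.* Let $P_s$, $s\in S$, be the paths that link the pair to $Z$. Put $s$ in

- $S_1$ if $s\in F$;
- $S_2$ if $s\notin F$ but $P_s$ meets $F$;
- $S_3$ if $P_s$ avoids $F$ and consists of $s$ alone;
- $S_4$ otherwise.

The paths of $S_3\cup S_4$ start at distinct vertices of $Z\setminus F$. Thus $|S_3\cup S_4|\le h$, and the step does not fail. Let $f=|F\cap(D\cup S)|$ and $F'=F\setminus(D\cup S)$. Since the paths are disjoint and $Z\subseteq D\cup S$,
$$|S_1\cup S_2|\le f,\qquad |S|\le|Z|\le f+h. \tag{2}$$

*The new order.* The vertices of $J'=H'-F'$ are those of $J-D$ together with the new vertices. In $J^+$, contract the path $P_s-s$ to a vertex $s^*$ for each $s\in S_4$, and delete the remaining vertices of $D$. The resulting graph contains the edges $ss^*$. It also contains all edges within $K$, because the first vertices of the paths lie in the clique $Z\setminus F$. So it is a supergraph of $J'$ on the same vertices. By Lemma 1(c), $J'$ has an $h$-order that agrees with the old order on $J-D$.

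*The new list.* Let $C'$ be a ripe set of $J'$ with respect to $T'$. If $C'$ meets $S\cup K$, then it meets $L'$. Otherwise its vertices are old vertices outside $D\cup S$. Each such vertex has the same neighbors in $J'$ as in $J$, because it has no neighbor in $D$ and every vertex of $S\setminus F$ was kept. It is also in $T'$ exactly when it is in $T$.

Consequently, $C'$ is connected in $J$, and all its neighbors in $J$ are later than its last vertex $u$. So $C'=C_u$, and this set was already ripe. By assumption it contains a vertex of the original list. That vertex was not discarded with tails, because it lies in a ripe set. It is not $x$, because $x\in D\cup S$. Hence it belongs to $L'$.

*The number of tosses.* At least $t-|S|$ terminals lie in $D$, and at most $h$ terminals are added. With $\Phi'=|T'|+2|F'|$, Eq. 2 gives
$$\Phi-\Phi'\ \ge\ t-(f+h)-h+2f\ \ge\ t/3+f\ >\ 0. \tag{3}$$
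The induction hypothesis therefore applies to the recursive call. It can return a set $X'$ with $|X'|\le|F'|$ after at most $|L'|+30\Phi'$ tosses. The output then has at most $f+|F'|=|F|$ vertices.

Each toss of Step 1 shortens the list by one. By Lemmas 3 and 4, Steps 2, 3, 4 and 5 use at most
$$2t+2|Z|,\qquad 3t+2|S_0|,\qquad |S_0|+2t+2|S\setminus S_0|,\qquad 2|S|$$
tosses, respectively. Their sum is at most $7t+7(f+h)$. Step 6 lengthens the list by at most $|S|+h\le f+2h$. By Eq. 3, these two amounts add up to at most
$$7t+8f+9h\ \le\ 10t+8f\ \le\ 30(\Phi-\Phi').$$
Hence the total number of tosses is at most $|L|+30\Phi$, where $L$ is the original list. □

We can now prove Theorem 6. Let $F$ be a minimum $h$-cutset. Every ripe set contains a terminal, so Lemma 8 applies with $L=T$. It gives a successful sequence of at most $6k+30\cdot8k=246k$ tosses. Together with Lemma 7, this proves part (a).

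By part (a) and Lemma 5, CUTSET stops at some $j\le k$, and Lemma 7 provides the clique tree. Step 2 of CUTSET is reached only for graphs with $O((j+h)n)$ edges. A run with $246j$ tosses makes $O(j+1)$ recursive calls and closure computations, and each call adds at most $h$ vertices and terminals. So a run takes $(j+h+1)^{O(1)}n$ steps. The runs reuse the same space, and part (b) follows. □

### 3.4 The Weighted Algorithms

We now allow domains of different sizes. Both the cost of a cutset and the width of a clique tree are measured by the weight function $w$.

**Theorem 9** *Let $(G,w)$ be a weighted graph with $n$ vertices, let $h\ge1$, and let $W$ be the minimum weight of an $h$-cutset.*

*a) If $h$ and all weights are positive integers, a $33h$-cutset of weight at most $W$ can be found in $2^{O(W+h)}n\log n$ steps and $2^{O(h)}n^{O(1)}$ space.*

*b) If all weights are at least 1 and $0<\epsilon\le1$, a $33(1+\epsilon)h$-cutset of weight at most $(1+\epsilon)W$ can be found in $2^{O((W+h)/\epsilon)}n\log n$ steps and $2^{O(h/\epsilon)}n^{O(1)}$ space.*

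*Both algorithms are deterministic and also return a clique tree of the stated width.*

We replace each vertex by as many copies as its weight and apply Theorem 6. The resulting cutset may contain only some of the copies of a vertex. The next lemma rounds such a solution with no loss in weight.

**Lemma 10** *Suppose a graph on a vertex set $V_0$ has a clique tree and two weight functions with $0<y(v)\le w(v)\le h$, such that $y(B)\le8h$ for every bag $B$. Then a greedy algorithm finds a set $U\subseteq V_0$ with $w(U)\ge y(V_0)$ and $w(U\cap B)\le33h$ for every bag $B$.*

**Proof.** Call $v$ *large* if $y(v)>w(v)/2$, and *small* otherwise. Put all large vertices in $U$. They contribute at most $16h$ to the $w$-weight of any bag.

Root the tree, and let $B_v$ be the bag closest to the root that contains $v$. Scan the small vertices in order of nonincreasing depth of $B_v$. Reject $v$ if some bag containing $v$ already holds accepted small vertices of $w$-weight at least $16h$. Otherwise accept $v$ into $U$. The accepted vertices contribute at most $17h$ to any bag, which gives the bound $33h$.

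Let $A$ and $R$ be the sets of accepted and rejected small vertices. If $u$ is scanned before $v$ and they share a bag, then $B_u$ lies on the path from that bag to $B_v$, so $v\in B_u$. Thus for each $v\in R$, the vertices $u\in A$ with $v\in B_u$ have $w$-weight at least $16h$. Multiplying by $y(v)$ and summing over $R$,
$$16h\cdot y(R)\ \le\ \sum_{u\in A}w(u)\,y(B_u)\ \le\ 8h\cdot w(A).$$
So $y(R)\le w(A)/2$. Also $y(A)\le w(A)/2$, because the vertices of $A$ are small. Hence $w(A)\ge y(A\cup R)$, and adding the large vertices gives $w(U)\ge y(V_0)$. □

We now prove part (a) of Theorem 9. A vertex heavier than $h$ belongs to every $h$-cutset, so we output all such vertices and remove them. Let $G=(V,E)$ and $W$ now refer to what remains.

Replace each vertex $v$ by a clique of $w(v)$ copies, and join all copies of adjacent vertices. The new unweighted graph has at most $hn$ vertices and an $h$-cutset of size $W$. Theorem 6 gives a set $X$ of at most $W$ copies and a clique tree of width at most $8h$ for the remaining copies.

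Let $y(v)$ be the number of copies of $v$ outside $X$, and let $V_0=\{v:y(v)>0\}$. Place each $v\in V_0$ in those bags that contain all its remaining copies. The remaining copies of a vertex, or of two adjacent vertices, form a clique, and an intersection of subtrees is a subtree. So we obtain a clique tree of $G[V_0]$, and $y(B)\le8h$ for every bag $B$. With $U$ as in Lemma 10, the set $V\setminus U$ is a $33h$-cutset, and
$$w(V\setminus U)\ \le\ w(V)-y(V_0)\ =\ |X|\ \le\ W.$$

For part (b), let $m=\lceil1/\epsilon\rceil$, $w'(v)=\lceil m\,w(v)\rceil$ and $h'=\lfloor(m+1)h\rfloor$. Since $w(v)\ge1$, we have $m\,w(v)\le w'(v)\le(m+1)w(v)$. Thus $(G,w')$ has an $h'$-cutset of weight at most $(m+1)W$. Apply part (a) to $(G,w')$ and divide the resulting bounds on weight and width by $m$. □

## 4. Discussion

Becker et al. (2000) proposed spending, once, an exponential effort on the cutset in order to make every later query as cheap as possible. Theorems 6 and 9 show that a version of this proposal is available at every memory budget. When the domain sizes are equal, or are powers of two, the search is polynomial in the cost of one query under the best cutset for the budget. The cutset it returns has no more instances than that best cutset. The price is a polynomial increase in the size of the tables.

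The result is a complexity bound. Its constants are large, we have not tried to reduce them, and we report no experiments. It does not replace the exact algorithms for loop cutsets or for other small fixed values of $h$.

Three questions remain. First, we do not know how far the factor 8 can be lowered. Removing it altogether would, already for $k=0$, compute treewidth exactly in single-exponential time. Second, for arbitrary domain sizes we obtain only a factor $1+\epsilon$ in weight, because the count in Lemma 3 relies on cut sizes being integers. Third, we compare only against schemes that use one cutset for the whole network. Using different cutsets in different regions can be much faster (Dechter & El Fattah, 2001; Darwiche, 2001), and it would be useful to have a similar guarantee for such schemes.
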